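# Early Stopping of Boosted Kernel Ridge Regression: A Short Proof of Optimal Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Lei and Zhou (2019) proved that boosted kernel ridge regression (BKRR), stopped by a discrepancy rule, attains the optimal learning rate for every regularity exponent $r\ge 1/2$. We give a short proof of this theorem, with the same assumptions and the same stopping rule. The proof consists of two telescoping sums, elementary norm and trace comparisons, and Bernstein's inequality in Hilbert spaces. It has no case distinctions and needs no perturbation theory for fractional powers of operators. It also lowers the confidence factor from $\log^{10}(16/\delta)$ to $\log^6(16/\delta)$, and extends their rate for a prescribed number of iterations from $r>3/2$ to $r\ge1/2$.

**Keywords:** learning theory, kernel ridge regression, boosting, discrepancy principle, resolvent identity

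## 1. Introduction

Kernel ridge regression (KRR) estimates a regression function by penalized least squares in a reproducing kernel Hilbert space. It saturates: past a certain point, extra smoothness of the target no longer speeds up learning. Boosting removes this limit by fitting the residuals repeatedly.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Given a sample $D=\{(x_i,y_i)\}_{i=1}^n\subset\mathcal X\times\mathbb R$ and $\lambda>0$, BKRR starts from $f_0=0$ and sets

$$
f_k=f_{k-1}+\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\big(f(x_i)+f_{k-1}(x_i)-y_i\big)^2+\lambda\|f\|_K^2\Big\},\qquad k\ge1. \tag{1}
$$

The main theorem of Lin et al. (2019, Theorem 6) says that a data-driven choice of $k$ gives the optimal rate without saturation.

The purpose of this paper is to prove that theorem simply. Three observations make this possible.

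1. A geometric sum compares the stopped iterate with the noise-free iterate at any fixed step. The analysis of the stopping rule therefore does not involve $r$.
2. The bias at a fixed step is given by an integer power of a resolvent. A telescoping sum replaces it by its population version, for all $r$ at once.
3. Given the inputs, the variance of the suitably weighted noise is controlled by the empirical effective dimension, which is the quantity used in the rule. No lower bound on this dimension is needed.

Section 2 states the results and Section 3 compares the argument with earlier work. The full proof is in Sections 4 and 5 and Appendix A.

## 2. Main Results

The sample is drawn independently from a Borel probability measure $\rho$ on $\mathcal X\times\mathbb R$ with $\int y^2d\rho<\infty$. Write $\rho_X$ for its marginal, $f_\rho(x)=\int y\,d\rho(y|x)$ for the regression function and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Put $K_x=K(\cdot,x)$, $\kappa=\sup_x\sqrt{K(x,x)}$ and

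$$
Lf=\int f(x)K_x\,d\rho_X(x),\qquad Af=\frac1n\sum_{i=1}^nf(x_i)K_{x_i},\qquad b=\frac1n\sum_{i=1}^ny_iK_{x_i}.
$$

Lin et al. (2019) denote these by $L_K$, $L_{K,D}$ and $S_D^Ty_D$. On $\mathcal H_K$, both $L$ and $A$ are positive trace-class operators of norm at most $\kappa^2$. We abbreviate $L_\lambda=L+\lambda I$ and $A_\lambda=A+\lambda I$. The effective dimension and its empirical version are

$$
\mathcal N(\lambda)=\operatorname{Tr}(LL_\lambda^{-1}),\qquad \mathcal N_D(\lambda)=\operatorname{Tr}(AA_\lambda^{-1}).
$$

### 2.1 Optimal Learning Rates

We use the three assumptions of Lin et al. (2019). The noise satisfies, for some $M,\gamma>0$,

$$
\int\Big(e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}{M}-1\Big)d\rho(y|x)\le\frac{\gamma^2}{2M^2},\qquad x\in\mathcal X. \tag{2}
$$

With $L$ regarded as an operator on $L^2_{\rho_X}$, the target satisfies

$$
f_\rho=L^rh_\rho\quad\text{for some } r\ge1/2\text{ and }h_\rho\in L^2_{\rho_X}. \tag{3}
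$$

Finally, for some $0<s\le1$ and $C_0>0$,

$$
\mathcal N(\lambda)\le C_0\lambda^{-s},\qquad\lambda>0. \tag{4}
$$

The first result concerns a prescribed number of iterations. It comes out of the proof of the main theorem.

**Theorem 1** *Assume (2)–(4). Let $0<\delta<1$, $1\le k\le\sqrt n$, $q=\min\{k,r\}$ and $\lambda=(k^2/n)^{1/(2q+s)}$. With probability at least $1-\delta$,*

$$
\|f_k-f_\rho\|_\rho\le\tilde C\,(k^2/n)^{\frac q{2q+s}}\log^{5/2}\frac8\delta,
$$

*where $\tilde C$ does not depend on $n$, $k$ or $\delta$.*

Lin et al. (2019, Theorem 1) obtained this for $r>3/2$, with $\log^3$ in place of $\log^{5/2}$. Their Remark 2 anticipates the extension to $r\ge1/2$.

### 2.2 Adaptive Stopping Rule

Define

$$
\begin{aligned}
w&=\Big(1+\frac9{\sqrt{n\lambda}}\Big)\sqrt{\frac{\max\{\mathcal N_D(\lambda),1\}}n},\\
\mathcal W_{D,\lambda}&=16\sqrt2\,(\kappa^2+\kappa+1)(\kappa M+\gamma)\,w\Big(1+\frac w{\sqrt\lambda}\Big).
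\end{aligned} \tag{5}
$$

Let $\hat k$ be the smallest integer $k\ge1$ such that

$$
\|Af_k-b\|_K\le\sqrt\lambda\,\tau,\qquad\text{where }\ \tau=\mathcal W_{D,\lambda}\log^4\frac{16}\delta. \tag{6}
$$

These are exactly formulas (15) and (16) of Lin et al. (2019), with the repeated factor named $w$. Our main result is the following.

**Theorem 2** *Assume (2)–(4). Let $0<\delta<1$ and $\lambda=(c/n)^{1/(2r+s)}$ with $c\ge1$. With probability at least $1-\delta$, the index $\hat k$ is finite and*

$$
\|f_{\hat k}-f_\rho\|_\rho\le C\,n^{-\frac r{2r+s}}\log^6\frac{16}\delta,
$$

*where $C$ depends only on $r,s,c,\kappa,M,\gamma,C_0$ and $\|h_\rho\|_\rho$.*

**Remark 3** Since $\log(16/\delta)>1$, Theorem 2 contains Theorem 6 of Lin et al. (2019), where the exponent is $10$. Their Remark 9 indicates the exponent $6$ under the extra condition $2\log(16/\delta)\le\sqrt{n\lambda}$. Here $n$ and $\delta$ are unrestricted. As in their theorem, $\lambda$ depends on $r$ and $s$, and only $k$ is chosen from the data.

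## 3. Related Work

### 3.1 Boosting

Bühlmann and Yu (2003) analyzed $L_2$-Boosting as repeated fitting of residuals. Lin et al. (2019) took KRR as the weak learner and introduced rule (6). Theirs is the only earlier proof for this rule that we know of. The table shows what replaces each of its ingredients.

| Task | Lin et al. (2019) | This paper |
|---|---|---|
| Using the regularity (3) | Cordes inequality for $r\le3/2$; Lipschitz bound for operator powers for $r>3/2$ | One telescoping sum (Proposition 6) |
| Bounding $\hat k$ and the bias at $\hat k$ | Filter estimates, nested cases and spectral projections, with (3) used in both bounds | One geometric sum, independent of $r$ (Proposition 7) |
| Passing to $\Vert\cdot\Vert_\rho$ | Operator product bound of Guo et al. (2017) | Cauchy–Schwarz (Lemma 5) |
| Controlling the threshold | Two-sided comparison of effective dimensions of Mücke (2018), in two regimes of $\delta$ | Conditioning and a one-line trace bound (Lemma 9) |

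Their bias-variance trade-off bounds (Theorems 3 and 4 there) are separate statements, which we neither use nor reprove.

### 3.2 Iterated Tikhonov Regularization

For fixed $k$, algorithm (1) is iterated Tikhonov regularization. Hanke and Groetsch (1998) studied its discrepancy principle, and Beugnot et al. (2021) proved learning rates for self-concordant losses with $k$ prescribed.

Both of our deterministic arguments have precedents in inverse problems. Jin and Tautenhahn (2009) compare the stopped iterate with a reference iterate. They also switch operators inside the residual function before applying the source condition, as we do in Proposition 6. The closest result to Proposition 7 is the oracle inequality of Jin and Mathé (2013, Theorem 3.1), which measures the noise in the same weighted norm. Their rule varies the regularization parameter, and their bound assumes a self-similarity property of the solution. Proposition 7 keeps $\lambda$ fixed and needs no such property.

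In learning theory, the resolvent identity and the quantity $\eta$ in (8) are standard for KRR (Lin et al., 2017). Li et al. (2024) compare empirical and population filters through contour integrals of resolvents.

### 3.3 Iteration-based Learning Schemes and Stopping Rules

Working conditionally on the inputs and then changing the norm is the strategy of Raskutti et al. (2014) and Celisse and Wahl (2021). Comparisons of $\mathcal N_D$ with $\mathcal N$ appear in Rudi et al. (2015) and Mücke (2018). We need only a crude bound in one direction. Recently, Nguyen and Mücke (2026) gave a multi-scale discrepancy principle that adapts to both regularity and capacity. These papers treat other selection rules, and their theorems do not cover (6).

## 4. Operator Representations and Error Estimates

This section is deterministic, and $\lambda>0$ is arbitrary. We use two standard consequences of Mercer's theorem (Cucker and Zhou, 2007). First, $\|f\|_\rho=\|L^{1/2}f\|_K$ for $f\in\mathcal H_K$. Second, $L^{1/2}$ maps $L^2_{\rho_X}$ into $\mathcal H_K$ with norm at most one. So (3) lets us identify $f_\rho$, up to a $\rho_X$-null set, with

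$$
f_\rho=L^{r-1/2}g,\qquad g\in\mathcal H_K,\quad\|g\|_K\le\|h_\rho\|_\rho. \tag{7}
$$

From now on all operators act on $\mathcal H_K$, and $\|\cdot\|$ denotes their operator norm. Put

$$
R=\lambda A_\lambda^{-1},\qquad\xi=b-Af_\rho,\qquad P=\|A_\lambda^{-1/2}\xi\|_K,\qquad\eta=\|L_\lambda^{-1/2}(L-A)\|. \tag{8}
$$

Note that $0\le R\le I$ and $I-R=AA_\lambda^{-1}$.

### 4.1 Operator Representations of BKRR

**Lemma 4** *For $k\ge1$, let $d_k=\sqrt\lambda\,\|R^{k-1}(I-R)f_\rho\|_K$. There is $v_k\in\mathcal H_K$ such that*

$$
f_k-f_\rho=v_k-R^kf_\rho,\qquad\|A_\lambda^{1/2}v_k\|_K\le kP. \tag{9}
$$

*Moreover,*

$$
\Big|\lambda^{-1/2}\|Af_k-b\|_K-d_k\Big|\le P. \tag{10}
$$

**Proof.** The normal equation for (1) is $f_k=f_{k-1}+A_\lambda^{-1}(b-Af_{k-1})$. Hence

$$
f_k-f_\rho=R(f_{k-1}-f_\rho)+A_\lambda^{-1}\xi,\qquad b-Af_k=R(b-Af_{k-1}).
$$

The first recursion gives (9) with $v_k=\sum_{j=0}^{k-1}R^jA_\lambda^{-1}\xi$. The second gives

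$$
\lambda^{-1/2}(b-Af_k)=\lambda^{-1/2}R^k(Af_\rho+\xi)=\sqrt\lambda\,R^{k-1}(I-R)f_\rho+R^{k-1/2}A_\lambda^{-1/2}\xi,
$$

and the last term has norm at most $P$. ■

The next lemma converts bounds in the norm used in (9) into bounds in $\|\cdot\|_\rho$.

**Lemma 5** *For $f\in\mathcal H_K$, we have $\|f\|_\rho\le(1+\eta/\sqrt\lambda)\,\|A_\lambda^{1/2}f\|_K$.*

**Proof.** Let $f\neq0$, $u=\|L_\lambda^{1/2}f\|_K$ and $v=\|A_\lambda^{1/2}f\|_K$. Then

$$
u^2-v^2=\big\langle L_\lambda^{-1/2}(L-A)f,\;L_\lambda^{1/2}f\big\rangle_K\le\eta\|f\|_K\,u.
$$

Dividing by $u+v$ gives $u\le v+\eta\|f\|_K$. Now use $\|f\|_\rho\le u$ and $\sqrt\lambda\|f\|_K\le v$. ■

### 4.2 Bounding the Bias

This is the only estimate that involves the exponent $r$.

**Proposition 6** *Assume (3). For $k\ge1$ and $q=\min\{k,r\}$,*

$$
\|L_\lambda^{1/2}R^kf_\rho\|_K\le\big(\kappa^{2(r-q)}\lambda^q+\kappa^{2r-1}k\eta\big)\|h_\rho\|_\rho.
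$$

**Proof.** Let $S=\lambda L_\lambda^{-1}$. The resolvent identity reads $R-S=L_\lambda^{-1}(L-A)R$. Since $S$ commutes with $L_\lambda$, telescoping gives

$$
L_\lambda^{1/2}(R^k-S^k)=L_\lambda^{1/2}\sum_{j=0}^{k-1}S^j(R-S)R^{k-1-j}=\sum_{j=0}^{k-1}S^jL_\lambda^{-1/2}(L-A)R^{k-j}.
$$

This operator has norm at most $k\eta$, and $\|f_\rho\|_K\le\kappa^{2r-1}\|h_\rho\|_\rho$ by (7). This accounts for the second term of the bound.

For the first term, note that $1/2\le q\le\min\{k,r\}$. So for $0\le t\le\kappa^2$,

$$
(t+\lambda)^{1/2}\Big(\frac\lambda{t+\lambda}\Big)^kt^{r-1/2}\le\lambda^q\Big(\frac t{t+\lambda}\Big)^{q-1/2}t^{r-q}\le\lambda^q\kappa^{2(r-q)}.
$$

By (7) and the spectral theorem, $\|L_\lambda^{1/2}S^kf_\rho\|_K\le\lambda^q\kappa^{2(r-q)}\|h_\rho\|_\rho$. ■

### 4.3 Bounding the Number of Iterations and the Stopped Error

Both bounds come from the geometric sum

$$
1=t^m+\sum_{i=0}^{m-1}t^i(1-t). \tag{11}
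$$

**Proposition 7** *Let $f_\rho\in\mathcal H_K$ and suppose that $P\le\tau/2$. Let $m\ge1$ be any integer and $\beta=\sqrt\lambda\,\|R^mf_\rho\|_K$. Then*

$$
\hat k\le m+1+\frac{2\beta}\tau,\qquad\|A_\lambda^{1/2}(f_{\hat k}-f_\rho)\|_K\le2\beta+(2m+1)\tau.
$$

**Proof.** Identity (11) with $j$ in place of $m$ shows that $jt^{j-1}(1-t)\le1$ on $[0,1]$. Hence

$$
d_{m+j}\le\|R^{j-1}(I-R)\|\,\beta\le\beta/j,\qquad j\ge1.
$$

For $j=\lfloor2\beta/\tau\rfloor+1$ this is at most $\tau/2$. By (10), condition (6) then holds at step $m+j$, which proves the first bound.

At step $\hat k$, (6) and (10) give $d_{\hat k}\le3\tau/2$. Substitute $R$ for $t$ in (11) and apply the result to $\sqrt\lambda R^{\hat k-1}f_\rho$. This yields

$$
\sqrt\lambda\,\|R^{\hat k-1}f_\rho\|_K\le\beta+m\,d_{\hat k}\le\beta+\tfrac32m\tau.
$$

Since $\|A_\lambda^{1/2}R\|\le\sqrt\lambda$, we conclude from (9) and the first bound that

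$$
\|A_\lambda^{1/2}(f_{\hat k}-f_\rho)\|_K\le\tfrac12\hat k\tau+\sqrt\lambda\,\|R^{\hat k-1}f_\rho\|_K\le2\beta+\big(2m+\tfrac12\big)\tau.\qquad■
$$

## 5. Proofs of Main Results

Write $\ell=\log(16/\delta)>1$ and $\nu=(n\lambda^s)^{-1/2}$. The symbol $\lesssim$ hides a factor depending only on $r,s,c,\kappa,M,\gamma,C_0$ and $\|h_\rho\|_\rho$. Suppose that $c\ge1$ and

$$
n^{-1/(1+s)}\le\lambda\le c. \tag{12}
$$

Then $\nu\le\sqrt\lambda$, and Lemma 9 in Appendix A shows that with probability at least $1-\delta$,

$$
P\le2(\kappa M+\gamma)\,w\ell,\qquad\eta\lesssim\nu\ell,\qquad w\lesssim\nu\sqrt\ell. \tag{13}
$$

We work on this event. In particular, the factor in Lemma 5 satisfies $1+\eta/\sqrt\lambda\lesssim\ell$.

**Proof of Theorem 1.** Since $q\ge1/2$ and $1\le k^2\le n$, condition (12) holds with $c=1$. Also $k\nu=\lambda^q$. By (9), Lemma 5, Proposition 6 and (13),

$$
\|f_k-f_\rho\|_\rho\le\|L_\lambda^{1/2}R^kf_\rho\|_K+\Big(1+\frac\eta{\sqrt\lambda}\Big)kP\lesssim\lambda^q+k\nu\ell+k\nu\ell^{5/2}\lesssim\lambda^q\ell^{5/2}.
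$$

The constant is independent of $k$ because $\kappa^{2(r-q)}\le\max\{1,\kappa^{2r}\}$. Finally, $\ell\le2\log(8/\delta)$. ■

**Proof of Theorem 2.** Since $r\ge1/2$ and $c\ge1$, condition (12) holds. Also $\nu=\lambda^r/\sqrt c$. Definitions (5) and (6), together with (13) and $\nu\le\sqrt\lambda$, give

$$
2P\le\tau\lesssim w\Big(1+\frac w{\sqrt\lambda}\Big)\ell^4\lesssim\lambda^r\ell^5.
$$

Take $m=\lceil r\rceil$. By Proposition 6,

$$
\beta=\sqrt\lambda\,\|R^mf_\rho\|_K\le\|L_\lambda^{1/2}R^mf_\rho\|_K\lesssim\lambda^r+\eta\lesssim\lambda^r\ell.
$$

Proposition 7 and Lemma 5 now show that $\hat k$ is finite and

$$
\|f_{\hat k}-f_\rho\|_\rho\le\Big(1+\frac\eta{\sqrt\lambda}\Big)\big(2\beta+(2m+1)\tau\big)\lesssim\lambda^r\ell^6=(c/n)^{\frac r{2r+s}}\ell^6.\qquad■
$$

## Appendix A. Auxiliary Lemmas

It remains to prove (13). The only tool is Bernstein's inequality in Hilbert spaces (Pinelis and Sakhanenko, 1986; Yurinsky, 1995, Theorem 3.3.4). The summands need not be identically distributed.

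**Lemma 8** *Let $Z_1,\dots,Z_n$ be independent centered random elements of a separable Hilbert space. Suppose that*

$$
\frac1n\sum_{i=1}^n\mathbb E\|Z_i\|^p\le\frac{p!}2\,\sigma^2H^{p-2}\qquad\text{for all integers }p\ge2.
$$

*Then for all $t>0$,*

$$
\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|>t\Big)\le2\exp\Big(-\frac{nt^2}{2(\sigma^2+Ht)}\Big).
$$

For $t=2\ell(H/n+\sigma/\sqrt n)$ we have $nt^2\ge2\ell(Ht+\sigma^2)$. Thus, outside an event of probability at most $2e^{-\ell}=\delta/8$,

$$
\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|\le2\ell\Big(\frac Hn+\frac\sigma{\sqrt n}\Big). \tag{14}
$$

**Lemma 9** *Under (2)–(4) and (12), the three bounds in (13) hold together with probability at least $1-\delta$.*

**Proof.** From (4) and (12) we have

$$
n\lambda\ge1,\qquad\nu\le\sqrt\lambda,\qquad1/n\le c\nu^2,\qquad\mathcal N(\lambda)/n\le C_0\nu^2. \tag{15}
$$

*Step 1: Bounding $P$.* Condition on $x_1,\dots,x_n$. The variables $\varepsilon_i=y_i-f_\rho(x_i)$ are independent and centered. Expanding the exponential in (2) shows that $\mathbb E|\varepsilon_i|^p\le\frac{p!}2\gamma^2M^{p-2}$ for $p\ge2$. The vectors $a_i=A_\lambda^{-1/2}K_{x_i}$ are now fixed, and

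$$
A_\lambda^{-1/2}\xi=\frac1n\sum_{i=1}^n\varepsilon_ia_i,\qquad\|a_i\|_K\le\frac\kappa{\sqrt\lambda},\qquad\frac1n\sum_{i=1}^n\|a_i\|_K^2=\mathcal N_D(\lambda).
$$

So (14) applies with $H=\kappa M/\sqrt\lambda$ and $\sigma^2=\gamma^2\mathcal N_D(\lambda)$. By the definition of $w$, it gives

$$
P\le2\ell\Big(\frac{\kappa M}{n\sqrt\lambda}+\gamma\sqrt{\frac{\mathcal N_D(\lambda)}n}\Big)\le2(\kappa M+\gamma)\,w\ell.
$$

The failure probability is at most $\delta/8$ conditionally, and hence also unconditionally.

*Step 2: Bounding $\eta$.* Let $\phi_x=L_\lambda^{-1/2}K_x$ with $x\sim\rho_X$. Then $\|\phi_x\|_K\le\kappa/\sqrt\lambda$ and $\mathbb E\|\phi_x\|_K^2=\mathcal N(\lambda)$. Consider the operator $\langle\cdot,K_x\rangle_K\,\phi_x$, with the Hilbert–Schmidt norm, and the scalar $\sqrt\lambda\,\|\phi_x\|_K^2$. Their sample means are $L_\lambda^{-1/2}A$ and $\sqrt\lambda\operatorname{Tr}(AL_\lambda^{-1})$. Their expectations are $L_\lambda^{-1/2}L$ and $\sqrt\lambda\,\mathcal N(\lambda)$.

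Each has norm at most $\kappa\|\phi_x\|_K$. After centering, (14) therefore applies to each with $H=2\kappa^2/\sqrt\lambda$ and $\sigma^2=\kappa^2\mathcal N(\lambda)$. The Hilbert–Schmidt norm dominates the operator norm, so with (15) we obtain

$$
\max\Big\{\eta,\ \sqrt\lambda\,\big|\operatorname{Tr}(AL_\lambda^{-1})-\mathcal N(\lambda)\big|\Big\}\le2\ell\Big(\frac{2\kappa^2}{n\sqrt\lambda}+\kappa\sqrt{\frac{\mathcal N(\lambda)}n}\Big)\lesssim\nu\ell. \tag{16}
$$

*Step 3: Bounding $w$.* The operator $G=AA_\lambda^{-1}$ satisfies $G\le I$ and $\lambda G\le A$. Since $I=LL_\lambda^{-1}+\lambda L_\lambda^{-1}$, and both summands are positive,

$$
\mathcal N_D(\lambda)=\operatorname{Tr}(GLL_\lambda^{-1})+\operatorname{Tr}(\lambda GL_\lambda^{-1})\le\mathcal N(\lambda)+\operatorname{Tr}(AL_\lambda^{-1}).
$$

By (16) and $\nu\le\sqrt\lambda$, it follows that $\mathcal N_D(\lambda)\lesssim\mathcal N(\lambda)+\ell$. Then (5) and (15) give

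$$
w^2\le\frac{100\,(1+\mathcal N_D(\lambda))}n\lesssim\nu^2\ell.
$$

We used (14) three times, so the total failure probability is at most $3\delta/8$. ■
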